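# A short proof of the oracle property for weighted L₁ penalization under convex loss functions

Claude

*Autonomous unpublished manuscript*

Jiang and Zhang (2013) proved that the weighted $L_1$ penalized estimator under a convex Bregman loss has the oracle property in high dimensions. We give a self-contained proof of about a page. The penalty on the relevant variables is replaced by a supporting linear function, and the resulting smooth criterion is minimized over a ball of radius $n^{-2/5}$. One expansion of its gradient then gives the rate of convergence and the limit law, and one convexity inequality gives global optimality. The only substantial result quoted is the central limit theorem. The argument also shows that the minimizer is unique, and it needs only three moments of the errors.

**Keywords and phrases:** Bregman divergence, Convex loss, Nemirovski's inequality, Oracle property, Weighted $L_1$ penalty.

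## 1. INTRODUCTION

The Lasso of Tibshirani (1996) shrinks all coefficients with the same force, which limits its ability to select variables and estimate them accurately at once. Zou (2006) gave each coefficient its own weight and obtained the oracle property of Fan and Li (2001) in fixed dimension. Huang et al. (2008) carried this result to linear models with more variables than observations.

The theory was then extended beyond quadratic loss. Fan and Lv (2011) treated penalized likelihood, and Bradic et al. (2011) treated linear models fitted with composite convex losses. Zhang et al. (2010) worked with Bregman divergences, in dimensions up to about the sample size. For convex Bregman losses, Jiang and Zhang (2013, Theorem 1) allowed the dimension to be almost exponential in the sample size. Their theorem is the subject of this note.

However, its proof is spread over four arguments: an exponential tail bound, a consistency proof for an oracle subproblem, a comparison of two systems of Karush–Kuhn–Tucker (KKT) conditions, and a normality theorem imported from Zhang et al. (2010).

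We show that less is needed. With $s$ relevant variables, the theorem assumes $s^5/n\to0$. Under this assumption, the ball of radius $n^{-2/5}$ about the true parameter is large enough to contain the estimator. It is also small enough for the gradient to be affine on it up to $o_P(n^{-1/2})$. Consistency and normality therefore need no separate treatment. The tools are classical, and our contribution is their arrangement.

Section 2 states the theorem and compares the proof with earlier ones. Appendix A lists the conditions, and Appendices B and C contain the whole proof. Appendix D, which the proof does not use, shows that two conventions implicit in the original statement cannot be dropped.

## 2. ESTIMATION UNDER CONVEX LOSS FUNCTIONS

This section describes the setting of Jiang and Zhang (2013) in lighter notation. The functions $q$ and $F$ below are fixed. The distribution of the data, the dimensions, the parameters and the penalty may depend on $n$, and we suppress this index.

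### 2.1 The penalized criterion

Let $(\mathtt X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathtt X,Y)$, where $\mathtt X=(X_1,\dots,X_p)^T$. Split the inputs into
$$Z=(1,X_1,\dots,X_s)^T,\qquad V=(X_{s+1},\dots,X_p)^T,$$
with coefficient vectors $\alpha=(\alpha_0,\dots,\alpha_s)^T$ and $\gamma=(\gamma_{s+1},\dots,\gamma_p)^T$. These are $\widetilde{\boldsymbol\beta}_n^{(\mathrm I)}$ and $\boldsymbol\beta_n^{(\mathrm{II})}$ in the original. The true parameter is $(\alpha^*,0)$, so that for a known link $F$,
$$m(\mathtt X)=E(Y\mid \mathtt X)=F^{-1}(Z^T\alpha^*).$$

A concave function $q$ generates the loss $Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu)$. Put
$$L(\alpha,\gamma)=\frac1n\sum_{i=1}^nQ\big(Y_i,F^{-1}(Z_i^T\alpha+V_i^T\gamma)\big).$$
The estimator minimizes
$$\ell(\alpha,\gamma)=L(\alpha,\gamma)+\lambda\sum_{j=1}^sw_j|\alpha_j|+\lambda\sum_{j=s+1}^pw_j|\gamma_j|,\tag{1}$$
where $\lambda>0$ and the weights $w_j\ge0$ may depend on the data in any way.

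Write $\mathrm q_k(y;\theta)=(\partial/\partial\theta)^kQ(y,F^{-1}(\theta))$. With $\mu=F^{-1}(\theta)$,
$$\mathrm q_1(y;\theta)=(y-\mu)\,q''(\mu)/F'(\mu).\tag{2}$$
Hence $\mathrm q_k$ is affine in $y$ for every $k\ge1$, and $E\{\mathrm q_1(Y;Z^T\alpha^*)\mid\mathtt X\}=0$.

### 2.2 The oracle property

Abbreviate $m(\mathtt X)$ to $m$, and define
$$H=-E\Big[\frac{q''(m)}{F'(m)^2}ZZ^T\Big]=E\big[\mathrm q_2(Y;Z^T\alpha^*)ZZ^T\big],$$
$$\Omega=E\Big[\operatorname{var}(Y\mid\mathtt X)\frac{q''(m)^2}{F'(m)^2}ZZ^T\Big]=E\big[\mathrm q_1(Y;Z^T\alpha^*)^2ZZ^T\big].$$
In each line, the second form follows from (2) by conditioning on $\mathtt X$. The dependence between the two groups of inputs is measured by
$$\mathbf P(\alpha)=\frac1n\sum_{i=1}^n\mathrm q_2(Y_i;Z_i^T\alpha)V_iZ_i^T,$$
$$\rho=\sup\big\{\|\mathbf P(\alpha)u\|_\infty:\ \|u\|=1,\ \|\alpha-\alpha^*\|\le\log(n)\sqrt{s/n}\big\}.$$
Here $\|\cdot\|$ denotes the Euclidean norm, or the operator norm for a matrix. Finally, let
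$$W=\operatorname{diag}(0,w_1,\dots,w_s),\qquad w_{\max}=\max_{1\le j\le s}w_j,\qquad w_{\min}=\min_{s<j\le p}w_j.$$

**Theorem 1.** *Let Conditions 1–4 of Appendix A hold, and let*
$$\frac{s^5}{n}\to0,\qquad \lambda w_{\max}=O_P(n^{-1/2}),\qquad \frac{\sqrt{\log(p-s)/n}+\rho\sqrt{s/n}}{\lambda w_{\min}}=o_P(1).\tag{3}$$
*Then, on events whose probability tends to one, $\ell$ has a unique global minimizer $(\hat\alpha,\hat\gamma)$, and*

*(i) $\hat\gamma=0$;*

*(ii) for fixed $k$ and any $k\times(s+1)$ matrices $A_n$ with $A_nA_n^T\to G$, where $G$ may be singular,*
$$\sqrt n\,A_n\Omega^{-1/2}\big[H(\hat\alpha-\alpha^*)+\lambda W\operatorname{sign}(\alpha^*)\big]\xrightarrow{\mathcal L}N(0,G).$$

Three comments relate this statement to the original.

First, it contains Theorem 1 of Jiang and Zhang (2013). Their rate assumptions are equivalent to (3) together with $\log(p-s)=o(n)$. We do not need the last assumption, and we add uniqueness to the conclusion.

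Second, the proof uses Condition 3 only for the third moment, and Condition 4 only at $\alpha=\alpha^*$. The theorem thus also holds for errors with polynomial tails and bounded third moments.

Last, Jiang and Zhang remark after their theorem that part (i) alone holds when $s^2/n\to0$. We do not reprove that separate remark, nor their results on classification and on estimating the weights.

### 2.3 Comparison with previous proofs

Like the original proof, ours builds a candidate on the true support and then checks the remaining coordinates. This is the primal–dual witness scheme of Wainwright (2009). Versions for non-quadratic losses appear in Fan and Lv (2011), Bradic et al. (2011) and Li et al. (2015). The savings come in three places.

First, consider the relevant coordinates. Following Fan and Li (2001) and Fan and Peng (2004), the original proof expands the criterion on spheres of radius $C_\epsilon\sqrt{s/n}$ to obtain the rate. It then needs a separate theorem for normality. The closest shortcut we know is that of Kuchibhotla (2018), who obtains the rate and a linear representation together for smooth unpenalized problems. That route uses a fixed point theorem, inverts the sample Hessian, and afterwards exchanges it for its expectation.

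We share the aim of getting both conclusions at once, but need none of these steps. Our candidate exists by compactness. Its rate follows from the inner product of the gradient with the estimation error, a device familiar from Portnoy (1984). Its stationarity equation is already the representation needed for (ii). The radius $r=n^{-2/5}$ works because
$$\frac{\sqrt{s/n}}{r}=\Big(\frac{s^5}{n}\Big)^{1/10},\qquad \sqrt n\,s^{3/2}r^2=\Big(\frac{s^5}{n}\Big)^{3/10}.\tag{4}$$
The first quantity compares the estimation error with the radius. The second compares the crudest bound on the Taylor remainder with $n^{-1/2}$.

Next, the nonsmooth oracle subproblem is never solved. The penalty enters through one lower bound, (C.1). A single chain of inequalities, (C.5), then replaces the necessary and the sufficient KKT conditions.

Last, for the irrelevant coordinates, the original combines Bernstein's inequality, a union bound and a reduction to a nonrandom threshold. We use one bound on an expectation. It does not involve the weights, so their randomness requires no attention. This is also why exponential moments and $\log(p-s)=o(n)$ become unnecessary.

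## APPENDIX A. CONDITIONS

These are Conditions 1–4 of Jiang and Zhang (2013). All bounds are uniform in $n$.

**Condition 1.** (a) The functions $q$ and $F$ are smooth, with $q''<0$ and $F'\ne0$. (b) For every real $\theta$ and every $y$ in the range of $Y$, $\mathrm q_2(y;\theta)>0$.

**Condition 2.** The norm $\|\alpha^*\|_1$ is bounded, and $\alpha_{\min}=\min_{1\le j\le s}|\alpha_j^*|$ satisfies $\alpha_{\min}\sqrt{n/s}\to\infty$.

**Condition 3.** The norm $\|\mathtt X\|_\infty$ is bounded. For some constant $K$, $E|Y-m(\mathtt X)|^l\le l!\,K^l$ for all integers $l\ge2$.

**Condition 4.** There is a constant $c>0$ that bounds from below the eigenvalues of $\Omega$, and also those of $E[\mathrm q_2(Y;Z^T\alpha)ZZ^T]$ whenever $\|\alpha-\alpha^*\|\le\log(n)\sqrt{s/n}$.

As these definitions presuppose, $1\le s<p$. We make two further conventions explicit.

- The bound in Condition 2 includes the intercept. The printed condition omits it, but the original proof relies on it when bounding $m(\mathtt X)$ in its Lemma 1.
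- When $p-s=1$, the term $\log(p-s)$ in (3) is read as $\log2$.

Appendix D shows that the original statement is false if either convention is dropped.

## APPENDIX B. A TECHNICAL LEMMA

The following is a form of Nemirovski's inequality; see Dümbgen et al. (2010). For completeness we prove it, using the self-normalization device of Bercu and Touati (2008) and Delyon (2009).

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^N$ with $E\|\xi_1\|_\infty^2\le\sigma^2$, where $\sigma>0$. Then*
$$E\Big\|\sum_{i=1}^n\xi_i\Big\|_\infty\le\sigma\sqrt{8n\log(2N)}.$$

*Proof.* Append to each $\xi_i$ the negatives of its coordinates. For $t>0$ and $j\le2N$, put $T_j=\sum_i(t\xi_{ij}-t^2\xi_{ij}^2)$. Every real $x$ satisfies
$$e^{x-x^2}\le(1-x+x^2)^{-1}\le1+x+x^2,$$
so $Ee^{T_j}\le(1+t^2\sigma^2)^n\le e^{nt^2\sigma^2}$. Moreover,
$$t\Big\|\sum_i\xi_i\Big\|_\infty\le\log\sum_{j\le2N}e^{T_j}+t^2\sum_i\|\xi_i\|_\infty^2.$$
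By Jensen's inequality, the right side has expectation at most $\log(2N)+2nt^2\sigma^2$. Take $t^2=\log(2N)/(2n\sigma^2)$. □

## APPENDIX C. PROOF OF THEOREM 1

The letter $C$ denotes constants that do not depend on $n$. Put $\tau=\lambda w_{\min}$ and $b=\lambda W\operatorname{sign}(\alpha^*)$. By (3), $\|b\|=O_P(\sqrt{s/n})$. The function
$$f(u,v)=L(\alpha^*+u,v)+b^T(\alpha^*+u)$$
is smooth and convex by Condition 1. Since $|x|\ge\pm x$,
$$\ell(\alpha^*+u,v)\ge f(u,v)+\tau\|v\|_1,\quad\text{with equality if } v=0 \text{ and } \|u\|\le\alpha_{\min}.\tag{C.1}$$

**Step 1: the gradient is nearly affine on $\mathcal B=\{u:\|u\|\le n^{-2/5}\}$.** By Conditions 2 and 3, the values $\theta_i=Z_i^T\alpha^*$ lie in a fixed compact interval, $E|Y|^3\le C$, and $\|Z_i\|\le C\sqrt s$. In particular, $|Z_i^Tu|\le1$ on $\mathcal B$ for large $n$. Each $\mathrm q_k$ is affine in $y$ with coefficients continuous in $\theta$, so
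$$|\mathrm q_k(Y_i;\theta_i+t)|\le C(1+|Y_i|)\qquad(|t|\le1,\ k=1,2,3).\tag{C.2}$$
Let
$$g=\frac1n\sum_i\mathrm q_1(Y_i;\theta_i)Z_i,\qquad \hat H=\frac1n\sum_i\mathrm q_2(Y_i;\theta_i)Z_iZ_i^T.$$
Every entry of $g$ and of $\hat H-H$ has mean zero and variance at most $C/n$. Summing these variances gives $\|g\|=O_P(\sqrt{s/n})$ and $\|\hat H-H\|=O_P(s/\sqrt n)$.

Now define $R(u)$ by
$$\nabla_uf(u,0)=g+b+Hu+R(u).\tag{C.3}$$
Apply Taylor's formula to each scalar $\mathrm q_1(Y_i;\theta_i+Z_i^Tu)$. By (C.2) and (4),
$$\sup_{u\in\mathcal B}\|R(u)\|\le\|\hat H-H\|\,n^{-2/5}+Cs^{3/2}n^{-4/5}\cdot\frac1n\sum_i(1+|Y_i|)=o_P(n^{-1/2}).$$

**Step 2: the candidate.** With probability tending to one, $\|\hat H-H\|<c$, so $\hat H$ is nonsingular and the $Z_i$ span $\mathbb R^{s+1}$. On this event $f(\cdot,0)$ is strictly convex by Condition 1(b). Let $\hat u$ be its minimizer over $\mathcal B$.

Moving from $\hat u$ toward $0$ cannot decrease $f(\cdot,0)$, so $\hat u^T\nabla_uf(\hat u,0)\le0$. By (C.3),
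$$c\|\hat u\|^2\le\hat u^TH\hat u\le\|\hat u\|\,\|g+b+R(\hat u)\|,$$
and therefore $\|\hat u\|=O_P(\sqrt{s/n})$. By (4) and Condition 2, with probability tending to one,
$$\|\hat u\|<\min\big\{n^{-2/5},\ \alpha_{\min},\ \log(n)\sqrt{s/n}\big\}.$$
We work on this event from now on. Then $\hat u$ is interior to $\mathcal B$, so $\nabla_uf(\hat u,0)=0$. That is,
$$H\hat u+b=-g-R(\hat u).\tag{C.4}$$

**Step 3: global optimality.** The rest of the gradient is
$$\nabla_vf(\hat u,0)=\frac1n\sum_i\mathrm q_1(Y_i;\theta_i)V_i+\int_0^1\mathbf P(\alpha^*+t\hat u)\,\hat u\,dt.$$
In the maximum norm, the first term is $O_P(\sqrt{\log(p-s)/n})$ by Lemma 1 and (C.2), and the second is at most $\rho\|\hat u\|$. By (3), $\kappa=\|\nabla_vf(\hat u,0)\|_\infty$ is therefore less than $\tau$ with probability tending to one.

For all $(u,v)$, (C.1) and the tangent plane inequality for $f$ at $(\hat u,0)$ give
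$$\begin{aligned}\ell(\alpha^*+u,v)&\ge f(u,v)+\tau\|v\|_1\\&\ge f(\hat u,0)+(\tau-\kappa)\|v\|_1\\&=\ell(\alpha^*+\hat u,0)+(\tau-\kappa)\|v\|_1.\end{aligned}\tag{C.5}$$
So when $\kappa<\tau$, the point $(\hat\alpha,\hat\gamma)=(\alpha^*+\hat u,0)$ is a global minimizer of $\ell$. By the same chain, any global minimizer has $v=0$ and $f(u,0)=f(\hat u,0)$, and hence $u=\hat u$ by strict convexity. This proves uniqueness and part (i).

**Step 4: the limit law.** The matrices $D=A_n\Omega^{-1/2}$ have bounded norm. By (C.4), the statistic in (ii) equals
$$\sqrt n\,D(H\hat u+b)=\sum_i\eta_i+o_P(1),\qquad \eta_i=-n^{-1/2}\mathrm q_1(Y_i;\theta_i)DZ_i.$$
The $\eta_i$ are independent and centered, and
$$\sum_i\operatorname{cov}(\eta_i)=A_nA_n^T\to G,\qquad \sum_iE\|\eta_i\|^3\le C\sqrt{s^3/n}\to0.$$
By Lyapunov's central limit theorem, these properties imply $\sum_i\eta_i\xrightarrow{\mathcal L}N(0,G)$, whether or not $G$ is singular (a special case of van der Vaart, 1998, Proposition 2.27). This proves part (ii). □

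## APPENDIX D. NECESSITY OF THE CONVENTIONS

In both examples, $s=1$ and $w_1=0$. The inputs are independent uniform signs, and $Y=m(\mathtt X)+\epsilon$ with $\epsilon\sim N(0,1)$ independent of $\mathtt X$.

### D.1 An unbounded intercept

Let
$$F^{-1}(\theta)=\mu(\theta)=2\theta+\int_0^\theta\cos(2\pi t^2)\,dt,\qquad q'=-F.$$
Then $\mathrm q_1=\mu(\theta)-y$ and $\mathrm q_2=\mu'(\theta)\in[1,3]$. Take $\alpha^*=(n,1)^T$, $p=3$ and $\lambda w_2=\lambda w_3=1$. Since $\mu'=3$ at the integers, $H=3I$. Also $\Omega=I$, and $\rho$ is bounded. Every hypothesis holds except the bound on the intercept.

A minimizer of the form $(\alpha^*+u,0)$ must satisfy
$$\mu(n+x+u_0+xu_1)-\mu(n+x)=\bar\epsilon_x\qquad(x=\pm1),$$
where $\bar\epsilon_x$ is the mean error over the observations with $X_1=x$. As $\mu'\ge1$, we have $|u_0+xu_1|\le|\bar\epsilon_x|$. Integration by parts gives $\mu(\theta)=2\theta+\text{const}+O(1/\theta)$ as $\theta\to\infty$. Hence $u_0=(\bar\epsilon_1+\bar\epsilon_{-1})/4+O_P(1/n)$.

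With $A_n=(1,0)$, the statistic in (ii) is $3\sqrt n\,u_0$. Its limit law is $N(0,9/4)$, whereas (ii) asserts $N(0,1)$.

### D.2 A single irrelevant variable

Take the loss $(y-\mu)^2/2$, the identity link, $\alpha^*=(0,1)^T$, $p=2$ and $\lambda w_2=n^{-1/2}$. Then $\rho=O_P(n^{-1/2})$, so every hypothesis holds if $\log(p-s)$ is read as $0$.

A minimizer with $\hat\gamma=0$ must have $\hat\alpha$ equal to the least squares fit on $Z$, and must satisfy
$$\Big|n^{-1/2}\sum_iX_{i2}(Y_i-Z_i^T\hat\alpha)\Big|\le1.$$
The normalized sum equals $n^{-1/2}\sum_iX_{i2}\epsilon_i+o_P(1)$. The probability of this event therefore tends to $P(|N(0,1)|\le1)<1$, and (i) fails.
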